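\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,stmaryrd,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathds{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\norm}[1]{\lVert#1\rVert}
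\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\br}[1]{\llbracket#1\rrbracket}

\title{Optimal Testing of Unitary and Antiunitary Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real classical shadows, with or without noise, reconstruct only the symmetric part $\frac12(\rho+\rho^\intercal)$ of a state. They are unbiased for every observable exactly when $\rho$ is time-reversal symmetric. We determine, up to universal constants, how many copies are needed to test this symmetry, and more generally any symmetry, of a mixed state on $\C^d$ to trace-norm accuracy $\eps$. Arbitrary collective measurements are allowed. A group of unitaries costs $\Theta((d-d_1)/\eps^2)$ copies, where $d_1$ is the largest multiplicity of a one-dimensional representation. A group containing an antiunitary costs $\Theta(d/\eps^2+D^{3/5}/\eps^{8/5})$ copies, where $D$ is the dimension of the commutant of its unitary part. In particular, testing whether a state is real takes $\Theta(d^{6/5})$ copies at constant accuracy, polynomially more than testing any unitary symmetry or testing equality of two unknown states. For states of rank at most $R$ the cost of testing reality is $\Theta(\sqrt{dR}/\eps^2+d^{2/5}R^{4/5}/\eps^{8/5})$. The upper bounds use a product of partial swaps to damp the large eigenvalues of the unknown state. The lower bounds rest on an exact Brauer-diagram expansion of correlated Wishart moments, which shows that a symmetric component of rank about $\sqrt N$ hides the asymmetry of the rest of the state from $N$ copies.
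\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Classical shadows~\cite{HKP} predict many expectation values of an unknown state from one randomized data set. West, Mele, Larocca and Cerezo~\cite{West} lowered the variance for real observables by randomizing over the orthogonal group, and Hingane and Koh~\cite{HK} proved that the gain persists under known noise. The price is a blind spot. The mean of a global real shadow is $\rho_{\mathrm{sym}}=\frac12(\rho+\rho^\intercal)$, so its worst-case bias is
\begin{equation}\label{eq:bias}
\max_{\norm{O}_\infty\le1}\big|\tr(O\rho)-\tr(O\rho_{\mathrm{sym}})\big|=\norm{\rho-\rho_{\mathrm{sym}}}_1 .
\end{equation}
The scalar spin chirality is given in~\cite{HK} as an observable that the protocol misses entirely once time reversal is broken.

A single order parameter chosen in advance can be measured separately. We ask how many copies it takes to certify that \emph{no} bounded observable is being missed, that is, to test whether \eqref{eq:bias} vanishes.

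For a unitary symmetry the corresponding question has a short answer. One applies a random group element to half of the copies and compares the two halves, which takes $O(d/\eps^2)$ copies~\cite{BOW}. Time reversal is antiunitary and cannot be applied to a copy. For pure states this is known to raise the cost from a constant to $\Omega(\sqrt d)$~\cite{HBK}. That is still far below $d$, so it leaves open whether antiunitarity costs anything for general states. We show that it does, and we compute the cost for every symmetry group.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item \textbf{Every symmetry group (Theorem~\ref{thm:main}).} We determine the copy complexity of testing invariance under an arbitrary closed group of unitary and antiunitary operators, with constants independent of the group. An antiunitary element produces a term $D^{3/5}/\eps^{8/5}$ that has no unitary counterpart. For time reversal alone the complexity is $\Theta(d^{6/5}/\eps^{8/5}+d/\eps^2)$.
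\item \textbf{Every rank (Theorem~\ref{thm:rank}).} For time reversal we also determine the dependence on the rank $R$. At constant accuracy it changes from $\sqrt{dR}$ to $d^{2/5}R^{4/5}$ at $R\asymp d^{1/3}$.
\item \textbf{A spectral filter (Proposition~\ref{prop:filter}).} We construct observables whose means are the entries of a regularized square root of the unknown state, and we bound their full covariance matrix.
\item \textbf{A pair-exchange inequality (Proposition~\ref{prop:exchange}).} We show that correlating a Wishart matrix with the transpose of another has nearly the same effect as inserting Bell pairs among their copies. This gives lower bounds against all measurements.
\item \textbf{Case studies (Section~\ref{sec:cases}).} For example, detecting broken time reversal in an $\mathrm{SU}(2)$-invariant state of $n$ spins takes $\Theta(2^{6n/5}n^{-9/10})$ copies at constant accuracy.
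\end{enumerate}

\subsection{Relation to prior work}
The closest earlier result is the $\Omega(\sqrt d)$ bound of Haug, Bharti and Koh~\cite{HBK} for testing the imaginarity of pure states, refined by Nemoz, All\'eaume and Brown~\cite{NAB}. In that literature \eqref{eq:bias} is called the robustness of imaginarity. Tang, Wright and Zhandry~\cite{TWZ} study pure-state reality testing with oracle access, Liu \textit{et al.}~\cite{Liu} certify time-reversal symmetry of unitary dynamics, and LaBorde, Rethinasamy and Wilde~\cite{LRW} give circuits for testing unitary symmetries. We know of no published superlinear lower bound for testing invariance of a mixed state under a given group.

Our unitary case, and the term $d/\eps^2$ in general, are short deductions from the closeness tester of B\u{a}descu, O'Donnell and Wright~\cite{BOW} and the mixedness lower bound of O'Donnell and Wright~\cite{OW}. The new content is the antiunitary case. Fanizza, O'Donnell and Wadhwa~\cite{FOW} obtained superlinear lower bounds by comparing two mixtures of states, as we do. Their problems concern the spectrum, which does not distinguish $\rho$ from $\rho^\intercal$.

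Several ingredients are borrowed. Hiding a light signal behind heavy elements is the idea of the classical lower bounds for closeness testing, whose optimal rate $d^{2/3}/\eps^{4/3}+\sqrt d/\eps^2$ has the same shape as ours~\cite{Batu,CDVV}. Damping heavy elements is the matching classical technique~\cite{CDVV,DK}. Analysing a quadratic observable by Chebyshev's inequality follows~\cite{BOW}. Our product of partial swaps is a non-unitary version of density-matrix exponentiation~\cite{LMR}, and it is also the monodromy matrix of the rational Heisenberg chain. The expression of Wishart moments through Jucys--Murphy elements starts from the identity of Jucys~\cite{Jucys}.

\subsection{Structure of the paper}
Section~\ref{sec:prelim} defines the problem and states the two theorems. They are proved in three Parts: unitary symmetries in Section~\ref{sec:I}, antiunitary upper bounds in Section~\ref{sec:II}, and antiunitary lower bounds in Section~\ref{sec:III}. Section~\ref{sec:cases} treats spin systems and Section~\ref{sec:disc} lists open problems. The appendices contain the deferred proofs.

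\section{Preliminaries and Notation}
\label{sec:prelim}

We write $\norm{\cdot}_p$ for Schatten norms and $\mathbb S$ for the swap. The letters $C,c$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{Symmetry testing and the main theorems}
A \emph{symmetry group} is a closed group $\G$ of unitary and antiunitary operators on $\C^d$. Its unitary elements form a subgroup $\G_0$ of index at most two. The twirls
\[
\T(X)=\int_{\G}gXg^{-1}\,\mathrm dg,\qquad \T_0(X)=\int_{\G_0}gXg^{-1}\,\mathrm dg
\]
are orthogonal projections on the real space of Hermitian operators. The second is a quantum channel. The first in general is not.

\begin{definition}
A \emph{tester} is a two-outcome measurement on $\rho^{\otimes N}$ that, with probability at least $2/3$, accepts when $\rho=\T(\rho)$ and rejects when $\norm{\rho-\T(\rho)}_1\ge\eps$. In the second case we call $\rho$ \emph{$\eps$-asymmetric}. The least $N$ for which a tester exists is $N(\G,\eps)$.
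\end{definition}

The quantity $\norm{\rho-\T(\rho)}_1$ is within a factor of two of the distance from $\rho$ to the invariant states. For the group generated by complex conjugation it equals \eqref{eq:bias}.

Two invariants of $\G_0$ govern the answer. Let $d_1$ be the largest multiplicity in $\C^d$ of a one-dimensional representation of $\G_0$, with $d_1=0$ if none occurs. Let
\[
D=\int_{\G_0}|\tr U|^2\,\mathrm dU\ \le\ d^2
\]
be the dimension of the commutant of $\G_0$, which is the sum of the squared multiplicities.

\begin{theorem}[Every symmetry group]\label{thm:main}
For every $d\ge2$, every symmetry group $\G$ on $\C^d$ and every $0<\eps\le1/20$,
\[
N(\G,\eps)\asymp
\begin{cases}
\dfrac{d-d_1}{\eps^2}&\text{if }\G=\G_0,\\[3mm]
\dfrac{d}{\eps^2}+\dfrac{D^{3/5}}{\eps^{8/5}}&\text{if }\G\text{ contains an antiunitary.}
\end{cases}
\]
\end{theorem}

\begin{theorem}[Every rank]\label{thm:rank}
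Let $d\ge2$, $1\le R\le d$ and $0<\eps\le1/20$. Under the promise $\rank\rho\le R$, the number of copies necessary and sufficient to distinguish $\rho=\rho^\intercal$ from $\norm{\rho-\rho_{\mathrm{sym}}}_1\ge\eps$ is
\[
\Theta\Big(\frac{\sqrt{dR}}{\eps^2}+\frac{d^{2/5}R^{4/5}}{\eps^{8/5}}\Big).
\]
\end{theorem}

\subsection{Sectors}
\label{sec:sectors}
By Schur's lemma a $\G_0$-invariant state is block diagonal and is maximally mixed on each irreducible representation. Discarding these factors identifies it with a block-diagonal state on the direct sum of the multiplicity spaces. The identification is implemented by channels in both directions, and we use it without comment.

If $g\in\G$ is antiunitary, then $\Theta(X)=gXg^{-1}$ is an antilinear automorphism of the commutant. It is an involution because $g^2\in\G_0$, and $\T=\frac12(\mathrm{id}+\Theta)\circ\T_0$. The map $\Theta$ either preserves a multiplicity block or exchanges it with another of the same size. A \emph{sector} is a preserved block or the direct sum of two exchanged blocks. The dimensions $m_\alpha$ of the sectors satisfy
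\begin{equation}\label{eq:sectors}
\sum_\alpha m_\alpha\le d,\qquad D\le\sum_\alpha m_\alpha^2\le2D .
\end{equation}

On each sector $\Theta$ is conjugation by an antiunitary $g_\alpha$ with $g_\alpha^2=\pm\id$. This is the threefold way of Wigner and Dyson~\cite{Dyson}. We use two consequences. First, the $\G$-invariant Hermitian operators form a space of dimension at most $\sum_\alpha m_\alpha(m_\alpha+1)/2\le d(d+1)/2$. Second, with $q=\lfloor m_\alpha/2\rfloor$, each sector contains a subspace $\C^q\oplus\C^q$ on which every Hermitian $X\oplus X'$ belongs to the commutant and
\begin{equation}\label{eq:theta}
\Theta(X\oplus X')=X'^\intercal\oplus X^\intercal .
\end{equation}
The two summands have orthonormal bases $u_j$ and $g_\alpha u_j$. For exchanged blocks the $u_j$ span one block. For a preserved block with $g_\alpha^2=-\id$ one takes Kramers pairs. For a preserved block with $g_\alpha^2=\id$ one takes $u_j=(e_{2j-1}+\mathrm ie_{2j})/\sqrt2$ in a basis fixed by $g_\alpha$.

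\subsection{Standard tools}
\begin{fact}[{\cite[Theorem 1.4]{BOW}}]\label{fact:bow}
Given $O(1/\xi^2)$ copies each of unknown states $\rho,\sigma$, one can distinguish $\rho=\sigma$ from $\norm{\rho-\sigma}_2\ge\xi$ with any fixed error probability.
\end{fact}

\begin{fact}[{\cite{OW}; see \cite[Theorem 1.7]{BOW}}]\label{fact:ow}
Let $s$ be even and $0<\delta\le1/2$. Distinguishing $\id/s$ from the states with eigenvalues $(1\pm2\delta)/s$, half of each sign, takes $\Omega(s/\delta^2)$ copies.
\end{fact}

\begin{fact}[{The net argument of \cite[Theorem 5.39]{Ver}}]\label{fact:gauss}
There is $c_0\in(0,1)$ such that, for $j\le c_0q$, all squared singular values of a $q\times j$ matrix of independent standard real or complex Gaussians lie in $[q/2,2q]$, except with probability $2\mathrm e^{-c_0q}$.
\end{fact}

If $Z$ is such a matrix, then multiplying by its pseudoinverse shows that on this event
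\begin{equation}\label{eq:congr}
\norm{ZHZ^\dagger}_1\ge\tfrac q2\norm{H}_1\qquad\text{for every }j\times j\text{ matrix }H .
\end{equation}

\section{Part I: Unitary Symmetries}
\label{sec:I}

The following proposition proves the first case of Theorem~\ref{thm:main} and the lower bound $d/\eps^2$ in the second.

\begin{proposition}\label{prop:unitary}
Let $d\ge2$ and $\eps\le1/20$. Then $N(\G_0,\eps)\asymp(d-d_1)/\eps^2$. If $\G\ne\G_0$, then $N(\G,\eps)\ge cd/\eps^2$.
\end{proposition}
\begin{proof}
The group $\G_0$ acts by phases on a subspace $V_1$ of dimension $d_1$. The compression of $\rho-\T_0(\rho)$ to $V_1$ vanishes, so this operator has rank at most $2(d-d_1)$. If $d_1=d$ there is nothing to test. Otherwise apply Fact~\ref{fact:bow} with $\sigma=\T_0(\rho)$ and $\xi=\eps/\sqrt{2(d-d_1)}$.

For the lower bounds we choose an invariant subspace $V$, of dimension $s\ge2$, on which the invariant Hermitian operators have dimension $j\le s(s+1)/2$. In the antiunitary case take $V=\C^d$. In the unitary case take $V=\C^d$ if $d_1\le d/2$, and otherwise take $V_1^\perp$ together with $d-d_1$ dimensions of $V_1$. Then $s\ge d-d_1$, and all multiplicities in $V$ are at most $s/2$, so $j\le s^2/2$.

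Place the problem of Fact~\ref{fact:ow} in $V$ with $\delta=6\eps$. If $s$ is odd, use $s-1$ dimensions and replace each copy by the remaining basis vector with probability $1/s$. Rotate all copies by one Haar-random unitary of $V$. The null state is $\id_V/s$, which is invariant. The alternative is $\id_V/s+\Delta$, where $\norm{\Delta}_2^2/\norm{\Delta}_\infty=\norm{\Delta}_1\ge6\eps$.

Put $y=\norm{\Delta-\T(\Delta)}_2^2/\norm{\Delta}_2^2\in[0,1]$. Schur's lemma gives $\E y=1-(j-1)/(s^2-1)\ge1/3$, so $y\ge1/6$ with probability at least $1/5$. On that event
\[
\norm{\Delta-\T(\Delta)}_1\ge\frac{\tr[\Delta(\Delta-\T(\Delta))]}{\norm{\Delta}_\infty}=y\norm{\Delta}_1\ge\eps .
\]
A tester amplified to error $1/100$ therefore rejects the null with probability at most $0.01$ and each alternative with probability at least $0.19$. A constant number of repetitions solves the problem of Fact~\ref{fact:ow}, so the tester uses $\Omega(s/\eps^2)$ copies.
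\end{proof}

\section{Part II: Antiunitary Symmetries, Upper Bounds}
\label{sec:II}

\begin{setting}[One sector]\label{set:II}
The map $\Theta$ is conjugation by an antiunitary on $\C^m$, with $\Theta^2=\mathrm{id}$. We have two batches of $k\ge1$ copies of a state $\sigma$, and a cutoff $0<L\le\sqrt k/2$.
\end{setting}

\subsection{The filtered statistic}
A direct estimate of $\norm{\sigma-\Theta\sigma}_2^2$ has a variance dominated by the large eigenvalues of $\sigma$, even when the asymmetry lies among the small ones. We therefore replace $\sigma$ by $f(\sigma)$, where
\[
f(p)=\int_0^L\Big[1-\Big(1-\frac{sp}{k}\Big)^k\Big]\frac{\mathrm ds}{s^{3/2}} .
\]
This function grows linearly below $p=1/L$ and like $\sqrt p$ above it.

To access $f(\sigma)$ without knowing the eigenbasis, introduce an auxiliary register $0$ of dimension $m$ and define, on this register and one batch,
\[
\Xi_s=\Big(\id-\frac sk\mathbb S_{01}\Big)\cdots\Big(\id-\frac sk\mathbb S_{0k}\Big),\qquad
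F=\int_0^L(\id-\Xi_s)\,\frac{\mathrm ds}{s^{3/2}} .
\]
Let $\{E_x\}$ be an orthonormal basis of the Hermitian operators with $\Theta E=-E$. The statistic is the observable
\[
\hat\mu=\sum_xH_x\otimes H_x,\qquad H_x=\text{the Hermitian part of }\tr_0[(E_x\otimes\id)F],
\]
measured jointly on the two batches.

\begin{proposition}[Filtered statistic]\label{prop:filter}
In Setting~\ref{set:II} let $\mu$ be the mean of $\hat\mu$. Put $\delta=\frac12\norm{\sigma-\Theta\sigma}_1$, $m_0=\rank(\sigma+\Theta\sigma)$ and $\nu=62\sqrt{mL}/k$. Then:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\mu=\frac14\norm{f(\sigma)-f(\Theta\sigma)}_2^2$, which vanishes if $\sigma=\Theta\sigma$;
\item $\delta^2\le(4+2m_0/L)\,\mu$;
\item $\Var[\hat\mu]\le2\nu\mu+\nu^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:filter}. Suppose a statistic obeys (c) and its mean is either $0$ or at least $100\nu$. By Chebyshev's inequality, comparing it with $50\nu$ decides between these cases with error less than $0.09$.

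\subsection{Sample complexity}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rank}]
Take $m=d$ and $L=\min(R,\sqrt k/2)$. Since $m_0\le2R$, an $\eps$-asymmetric state has $\mu\ge\eps^2L/(8R)$. This is at least $100\nu$ once $k\sqrt L\ge CR\sqrt d/\eps^2$. The two possible values of $L$ give the conditions $k\ge C\sqrt{dR}/\eps^2$ and $k^{5/4}\ge CR\sqrt d/\eps^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\G\ne\G_0$. First test $\G_0$-invariance to accuracy $\eps/2$ and error $0.1$, using $O(d/\eps^2)$ copies. By the triangle inequality it remains to distinguish $\T_0(\rho)=\T(\rho)$ from $\norm{\T_0(\rho)-\T(\rho)}_1\ge\eps/2$.

Apply $\T_0$ to $N\ge Cd/\eps^2$ further copies and measure the sector of each. Sector $\alpha$ occurs with some probability $w_\alpha$ and leaves a state $\sigma_\alpha$. With $\delta_\alpha=\frac12\norm{\sigma_\alpha-\Theta\sigma_\alpha}_1\le1$ we have
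\[
\sum_\alpha w_\alpha\delta_\alpha=\norm{\T_0(\rho)-\T(\rho)}_1 .
\]
Let $N_\alpha$ be the counts and $k_\alpha=\lfloor N_\alpha/2\rfloor$. The sum $\sum_\alpha N_\alpha\delta_\alpha$ has variance at most its mean. In the asymmetric case it is therefore at least $N\eps/4$ with probability $0.99$, and then
\begin{equation}\label{eq:counts}
\sum_\alpha k_\alpha\delta_\alpha\ge N\eps/8-d/2\ge N\eps/10 .
\end{equation}

Condition on the counts and ignore sectors with $k_\alpha=0$. Put $\kappa=\frac12\min(1,\sqrt{D/N})$. In each sector measure $\hat\mu_\alpha$ with cutoff $L_\alpha=\kappa\sqrt{k_\alpha}$, and form $\sum_\alpha k_\alpha\hat\mu_\alpha$. Its mean is $\mu=\sum_\alpha k_\alpha\mu_\alpha$, which vanishes in the symmetric case. By independence its variance is at most $2\nu\mu+\nu^2$, where
\[
\nu^2:=62^2\kappa\sqrt{DN}\ \ge\ 62^2\kappa\sum_\alpha m_\alpha\sqrt{k_\alpha}=\sum_\alpha(k_\alpha\nu_\alpha)^2 .
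\]
The inequality is Cauchy--Schwarz with \eqref{eq:sectors} and $\sum_\alpha k_\alpha\le N/2$. Part (b) and Cauchy--Schwarz also give
\[
\Big(\sum_\alpha k_\alpha\delta_\alpha\Big)^2\le\mu\sum_\alpha k_\alpha\Big(4+\frac{2m_\alpha}{L_\alpha}\Big)\le\mu\Big(2N+\frac{2\sqrt{DN}}\kappa\Big)\le\frac{3\mu\sqrt{DN}}{\kappa}.
\]
Together with \eqref{eq:counts} this yields
\[
\frac\mu\nu\ge c\,\frac{\eps^2N^{5/4}\sqrt\kappa}{D^{3/4}}\asymp\eps^2\min\Big(\frac{N^{5/4}}{D^{3/4}},\frac N{\sqrt D}\Big).
\]
Since $\sqrt D\le d$, we have $\mu\ge100\nu$ once $N\ge C(d/\eps^2+D^{3/5}/\eps^{8/5})$. The total error is at most $0.2$.
\end{proof}

\begin{remark}[A real measurement suffices]
If $E$ is the accepting effect of a reality tester, then so is $\frac12(E+E^\intercal)$, because $\rho$ and $\rho^\intercal$ are equally asymmetric. The optimal rate is thus attained by a real collective measurement, although real single-copy measurements cannot distinguish $\rho$ from $\rho_{\mathrm{sym}}$ at all.
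\end{remark}

\section{Part III: Antiunitary Symmetries, Lower Bounds}
\label{sec:III}

The hard states are sums of two random components of comparable trace. The \emph{light} component has large rank and carries the asymmetry. The \emph{heavy} component is always symmetric, and its rank is of the order of the square root of the number of copies. We show that making the light component symmetric is nearly the same as adding some Bell pairs to the sample, and that the heavy component masks such an addition.

\subsection{Poisson samples and small perturbations}
For $X\succeq0$ let
\[
\Poi(X)=\mathrm e^{-\tr X}\bigoplus_{m\ge0}\frac{X^{\otimes m}}{m!} .
\]
This is a Poisson number of copies of $X/\tr X$, with mean $\tr X$.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $N_0\ge400$, and let $X_{\mathrm{yes}},X_{\mathrm{no}}\succeq0$ be random matrices. Suppose that each, with probability at least $0.99$, has trace at least $N_0$ and normalizes to a state that must be accepted, respectively rejected. If $\norm{\E\Poi(X_{\mathrm{yes}})-\E\Poi(X_{\mathrm{no}})}_1\le1/10$, then every tester uses more than $N_0/2$ copies.
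\end{lemma}
\begin{proof}
A Poisson variable of mean at least $N_0$ falls below $N_0/2$ with probability at most $4/N_0\le0.01$. A tester using at most $N_0/2$ copies would therefore accept the two mixtures with probabilities differing by at least $1/3-0.04$, which is impossible.
\end{proof}

\begin{definition}
For a state $\omega$ and a bounded Hermitian $Y$ put $\norm{Y}_\omega=\sqrt{\tr(\omega Y^2)}$. A Hermitian trace-class operator $\Delta$ is \emph{$(\chi,\zeta)$-small at $\omega$} if, for all such $Y$,
\[
|\tr(Y\Delta)|\le\chi\norm{Y}_\omega+\zeta\norm{Y}_\infty .
\]
\end{definition}

At a fixed $\omega$ the parameters add under sums. If $\Lambda$ is a channel, then $\Lambda(\Delta)$ is $(\chi,\zeta)$-small at $\Lambda(\omega)$, by Kadison's inequality $\Lambda^*(Y)^2\preceq\Lambda^*(Y^2)$. Across tensor factors the parameters $\chi$ add in quadrature.

\begin{lemma}[Tensorization]\label{lem:tensor}
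Let $\omega_{\alpha,t}$, $t\in[t_0,1]$, be finitely many continuously differentiable paths of states. Suppose $\partial_t\omega_{\alpha,t}$ is $(\chi_\alpha,\zeta_\alpha)$-small at $\omega_{\alpha,t}$ for all $t$. Then
\[
\Big\lVert\bigotimes_\alpha\omega_{\alpha,1}-\bigotimes_\alpha\omega_{\alpha,t_0}\Big\rVert_1\le(1-t_0)\Big[\Big(\sum_\alpha\chi_\alpha^2\Big)^{1/2}+2\sum_\alpha\zeta_\alpha\Big].
\]
\end{lemma}
\begin{proof}
Fix $t$ and a Hermitian $Y$ with $\norm Y_\infty\le1$, and let $\omega=\bigotimes_\alpha\omega_{\alpha,t}$. Let $Y_\alpha$ be the partial expectation of $Y-\tr(\omega Y)\id$ over all factors except $\alpha$. Then $\norm{Y_\alpha}_\infty\le2$ and $\tr(Y\partial_t\omega)=\sum_\alpha\tr(Y_\alpha\partial_t\omega_{\alpha,t})$. The $Y_\alpha$ are mutually orthogonal for the form $\tr(\omega A^\dagger B)$, and $\tr(\omega Y_\alpha Y)=\norm{Y_\alpha}_\omega^2$. Bessel's inequality gives $\sum_\alpha\norm{Y_\alpha}_\omega^2\le1$. Apply Cauchy--Schwarz and integrate over $t$.
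\end{proof}

Our samples consist of two groups, $A$ and $B$, of registers $\C^q$. We consider operators that are block diagonal in the two group sizes and invariant under permutations within each group. For two such operators, $x*y$ is obtained from $x\otimes y$ by pooling the $A$ groups, pooling the $B$ groups, and shuffling each pool uniformly. This product is commutative and associative, and $x\mapsto x*y$ is implemented by a channel when $y$ is a state. By the binomial theorem,
\begin{equation}\label{eq:conv}
\big(\Poi(X_1)\otimes\Poi(X_1')\big)*\big(\Poi(X_2)\otimes\Poi(X_2')\big)=\Poi(X_1+X_2)\otimes\Poi(X_1'+X_2').
\end{equation}
Let $\Omega=\sum_{a,b}\ket{aa}\bra{bb}$. We write $\Phi=\Omega/q$ for the sample consisting of one Bell pair, with one half in each group.

\subsection{The correlated Wishart ensemble}
\begin{setting}[Wishart ensemble]\label{set:III}
The integer $q$ exceeds a sufficiently large universal constant. The real number $n$, the integer $r$ and the correlation $t$ satisfy
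\[
n\ge\sqrt q,\qquad 40\sqrt n\le r\le c_0q/2,\qquad \tfrac12\le t\le1 .
\]
Put $\theta=n/(qr)\le1/1600$, $\theta_\pm=\theta(1\pm\sqrt t)$ and $v_\pm=\theta_\pm/(1-\theta_\pm)$. For independent standard complex Gaussian $q\times r$ matrices $Z_\pm$ define
\[
W=\frac{\sqrt{v_+}Z_++\sqrt{v_-}Z_-}{\sqrt2},\qquad W'=\frac{\sqrt{v_+}Z_+-\sqrt{v_-}Z_-}{\sqrt2},
\]
\[
X=WW^\dagger,\qquad X'=(W'W'^\dagger)^\intercal,\qquad \varpi_{r,t}=\E\big[\Poi(X)\otimes\Poi(X')\big].
\]
Finally put $z=(1-\theta)^2-t\theta^2$ and $\bar K=qrt\theta^2/z\asymp n^2/(qr)$.
\end{setting}

At $t=1$ we have $X'=X^\intercal$, so $X\oplus X'$ is symmetric by \eqref{eq:theta}. In general
\[
X-X'^\intercal=\sqrt{v_+v_-}\,\big(Z_+Z_-^\dagger+Z_-Z_+^\dagger\big),\qquad \tr X+\tr X'=v_+\norm{Z_+}_2^2+v_-\norm{Z_-}_2^2 .
\]
Here $\sqrt{v_+v_-}\ge\theta\sqrt{1-t}$ and $2\theta\le v_++v_-\le\frac52\theta$. Apply Fact~\ref{fact:gauss} and \eqref{eq:congr} to the matrix $[Z_+\ Z_-]$. Except with probability $2\mathrm e^{-c_0q}$ we obtain
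\begin{equation}\label{eq:far}
\norm{X-X'^\intercal}_1\ge n\sqrt{1-t},\qquad n\le\tr X+\tr X'\le5n .
\end{equation}

The state $\varpi_{r,t}$ is a sum of Brauer diagrams, and $\bar K$ is the mean number of contractions between the two groups. The next proposition compares one more contraction with one independent Bell pair.

\begin{proposition}[Pair exchange]\label{prop:exchange}
In Setting~\ref{set:III}, with $\varpi=\varpi_{r,t}$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $t\,\partial_t\varpi$ is $(\sqrt{2\bar K},0)$-small at $\varpi$;
\item $t\,\partial_t\varpi-\bar K(\Phi*\varpi-\varpi)$ is $(C\sqrt{n\bar K}/r,\ q^{-5})$-small at $\varpi$.
\end{enumerate}
\end{proposition}

The proof occupies Appendices~\ref{app:moments} and~\ref{app:exchange}. The Bell pair in (ii) does not depend on $r$, so it can be passed from one component to another.

\begin{proposition}[Masking]\label{prop:mask}
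In Setting~\ref{set:III} let $h=\lceil40\sqrt n\rceil\le r$ and $\omega_t=\varpi_{h,1}*\varpi_{r,t}$. Then $\partial_t\omega_t$ is $\big(Cn^{5/4}/(r\sqrt q),\ Cq^{-5}\big)$-small at $\omega_t$.
\end{proposition}
\begin{proof}
Let $\bar K_h\asymp n^{3/2}/q$ and $\bar K_r\asymp n^2/(qr)$ be the values of $\bar K$ for the two factors. Subtract (ii) from (i) for the heavy factor, divide by $\bar K_h$, and apply the channel $x\mapsto x*\varpi_{r,t}$. This shows that $\Phi*\omega_t-\omega_t$ is $(C\bar K_h^{-1/2},\,q^{-5}/\bar K_h)$-small at $\omega_t$.

Next apply the channel $x\mapsto\varpi_{h,1}*x$ to (ii) for the light factor. This shows that $t\,\partial_t\omega_t-\bar K_r(\Phi*\omega_t-\omega_t)$ is $(C\sqrt{n\bar K_r}/r,\,q^{-5})$-small at $\omega_t$. Add $\bar K_r$ times the first estimate to the second, and use $\bar K_r\le C\bar K_h$ and
\[
\frac{\bar K_r}{\sqrt{\bar K_h}}\asymp\frac{n^{5/4}}{r\sqrt q},\qquad
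\frac{\sqrt{n\bar K_r}}r\asymp\frac{n^{5/4}}{r\sqrt q}\Big(\frac{\sqrt n}{r}\Big)^{1/2}\le\frac{n^{5/4}}{r\sqrt q}.\qedhere
\]
\end{proof}

By \eqref{eq:conv}, $\omega_t=\E[\Poi(\mathbf X)\otimes\Poi(\mathbf X')]$, where $(\mathbf X,\mathbf X')$ is the sum of independent heavy and light pairs. We call $\mathbf X\oplus\mathbf X'$ the \emph{hard block} with parameters $(q,r,n,t)$. It has rank at most $4r$ and is symmetric at $t=1$. The heavy pair cancels in $\mathbf X-\mathbf X'^\intercal$. Hence \eqref{eq:theta} and \eqref{eq:far} give, except with probability $4\mathrm e^{-c_0q}$,
\begin{equation}\label{eq:block}
\tfrac12\norm{(\mathrm{id}-\Theta)(\mathbf X\oplus\mathbf X')}_1\ge n\sqrt{1-t},\qquad 2n\le\tr(\mathbf X\oplus\mathbf X')\le10n .
\end{equation}
We compare $t=1$ with $t_0=1-100\eps^2\ge3/4$. At $t_0$, any direct sum of hard blocks satisfying \eqref{eq:block} normalizes to an $\eps$-asymmetric state. The Poisson sample of a direct sum is obtained from those of its summands by pooling and shuffling, which cannot increase trace distance.

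\subsection{Sample complexity}
In both proofs below we first fix a small universal constant $c_1$, and then a large universal constant $C_1$ depending on it.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By Proposition~\ref{prop:unitary} we may assume that $\G\ne\G_0$ and $D^{3/5}\eps^{-8/5}\ge C_1d/\eps^2$. Put
\[
N_0=c_1D^{3/5}\eps^{-8/5},\qquad x=\frac D{N_0}=\frac{(D\eps^4)^{2/5}}{c_1},\qquad m_*=\frac D{2d}.
\]
The assumption has three consequences. Combined with $d\ge\sqrt D$, it gives $x\ge C_1^4/c_1$. It gives $N_0\ge\max(2d,400)$, whence $m_*\ge x$. Finally it gives $d\le D^{3/5}$, whence $d\le(2m_*)^{3/2}$.

Keep the sectors with $m_\alpha\ge m_*$. By \eqref{eq:sectors} the others contribute at most $m_*d=D/2$ to $\sum_\alpha m_\alpha^2$, so over the kept sectors $D/2\le\sum_\alpha m_\alpha^2\le2D$. In each kept sector place an independent hard block with
\[
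q_\alpha=\lfloor m_\alpha/2\rfloor,\qquad r_\alpha=\lfloor c_0q_\alpha/2\rfloor,\qquad n_\alpha=m_\alpha^2/x .
\]
Setting~\ref{set:III} holds because $n_\alpha\ge m_\alpha\ge x$ and $x$ is large. There are at most $(2m_*)^{3/2}$ sectors, so \eqref{eq:block} holds in all of them with probability at least $0.99$. The total trace is then at least $2\sum_\alpha n_\alpha\ge N_0$.

By Proposition~\ref{prop:mask} and Lemma~\ref{lem:tensor}, the mean Poisson samples at $t=1$ and $t=t_0$ differ in trace norm by at most
\[
C\eps^2\Big(\sum_\alpha\frac{n_\alpha^{5/2}}{m_\alpha^3}\Big)^{1/2}+Cd\,m_*^{-5}
\le C\eps^2\sqrt{Dx^{-5/2}}+Cm_*^{-7/2}=Cc_1^{5/4}+Cm_*^{-7/2}\le\frac1{10}.
\]
Lemma~\ref{lem:reduction} gives $N(\G,\eps)>N_0/2$.
\end{proof}

The first term of Theorem~\ref{thm:rank} needs no heavy component. It is established in Appendix~\ref{app:lowrank}.

\begin{proposition}\label{prop:lowrank}
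The problem of Theorem~\ref{thm:rank} requires $\Omega(\sqrt{dR}/\eps^2)$ copies.
\end{proposition}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rank}]
Let $N_1=d^{2/5}R^{4/5}\eps^{-8/5}$. By Proposition~\ref{prop:lowrank} we may assume $N_1\ge C_1\sqrt{dR}/\eps^2$, which is equivalent to $R^3\eps^4\ge C_1^{10}d$. Then $d\ge R\ge C_1^5$ and $N_1\le R^2/C_1^4$. Take a single hard block with
\[
q=\lfloor d/2\rfloor,\qquad r=\lfloor c_0R/8\rfloor,\qquad n=c_1N_1 .
\]
Setting~\ref{set:III} holds, and the rank is at most $4r\le R$. By Proposition~\ref{prop:mask} and Lemma~\ref{lem:tensor}, the mean samples at $t=1$ and $t=t_0$ differ by at most
\[
C\eps^2\frac{n^{5/4}}{r\sqrt q}+Cq^{-5}\le Cc_1^{5/4}+Cq^{-5}\le\frac1{10}.
\]
Apply Lemma~\ref{lem:reduction} with $N_0=2n$.
\end{proof}

\section{Many-body case studies}
\label{sec:cases}

In this section $n$ denotes a number of spins $\frac12$, so that $d=2^n$. Let $\G$ be generated by complex conjugation and one of the unitary groups in Table~\ref{tab:cases}. Each entry follows from Theorem~\ref{thm:main} by evaluating $D$.

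\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
$\G_0$ & $D$ & $\G_0$ alone & with time reversal\\
\hline
trivial & $4^n$ & $0$ & $2^{6n/5}$\\
rotations about the $z$ axis & $\binom{2n}{n}$ & $2^n$ & $2^{6n/5}n^{-3/10}$\\
translations of a ring & $\frac1n\sum_{j=1}^n4^{\gcd(j,n)}$ & $2^n$ & $2^{6n/5}n^{-3/5}$\\
global $\mathrm{SU}(2)$ & $\frac1{n+1}\binom{2n}{n}$ & $2^n$ & $2^{6n/5}n^{-9/10}$\\
all permutations & $\binom{n+3}{3}$ & $2^n$ & $2^n$\\
\hline
\end{tabular}
\caption{Copy complexity at constant accuracy, up to constant factors, for $n\ge2$ spins.}
\label{tab:cases}
\end{table}

The first row is the cost of certifying that global real shadows are unbiased for every bounded observable. Its lower bound covers all measurements, including the noisy complex-basis protocols of~\cite{HK}.

The $\mathrm{SU}(2)$ row concerns order parameters that, like the scalar spin chirality, are rotation invariant and odd under time reversal. Our hard states are $\G_0$-invariant, so the superlinear bounds in the table persist when the unitary symmetry is promised. The last row shows the opposite regime. Whenever $D\le d^{5/3}$, the complexity is $\Theta(d/\eps^2)$ at every accuracy.

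\section{Discussion}
\label{sec:disc}

Wigner's two kinds of symmetry have different statistical costs. Every unitary symmetry can be tested with a number of copies linear in the dimension, whereas time reversal requires $d^{6/5}$. Both of our bounds locate the difference at eigenvalues of order $N^{-1/2}$. The filter damps eigenvalues above this scale, and the heavy component of the hard states sits at it. Three problems remain.
\begin{enumerate}[leftmargin=*]
\item \textbf{Gate complexity.} We have counted copies only. We do not give an efficient circuit for measuring $\hat\mu$.
\item \textbf{Bounded memory.} How does the cost depend on the number of copies that can be measured jointly?
\item \textbf{Local reality.} Local real shadows see the operators fixed by every single-qubit partial transpose~\cite{West,HK}. That space is not closed under $X\mapsto f(X)$, so our filter does not apply, and we do not know the cost of testing membership in it.
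\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:filter}}
\label{app:filter}

Write $\langle Y\rangle=\tr(\sigma^{\otimes k}Y)$ and $Y^\circ=Y-\langle Y\rangle\id$. Let $\ket a$ be an eigenbasis of $\sigma$, with eigenvalues $p_a$.

\paragraph{The mean.} Averaging $\mathbb S_{0j}$ over copy $j$ gives $\sigma$ on register $0$. Hence $\Xi_s$ averages to $(\id-s\sigma/k)^k$, and $F$ averages to $f(\sigma)$. Thus $h_x:=\langle H_x\rangle=\tr[E_xf(\sigma)]$, and $\mu=\sum_xh_x^2$ is the squared norm of $\frac12(f(\sigma)-\Theta f(\sigma))$. Since $\Theta f(\sigma)=f(\Theta\sigma)$, this proves (a).

\paragraph{The signal.} We use a variant of the Powers--St{\o}rmer argument~\cite{PS}. For $s\le1/p$ we have $(1-sp/k)^{k-1}\ge1/\mathrm e$, so
\[
f'(p)=\int_0^L\Big(1-\frac{sp}k\Big)^{k-1}\frac{\mathrm ds}{\sqrt s}\ge\frac2{\mathrm e}\sqrt{\min(L,1/p)}\ge\frac{2}{\mathrm e\sqrt{p+1/L}} .
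\]
On the support of $\sigma+\Theta\sigma$ choose eigenbases $u_a$ of $\sigma$ and $v_b$ of $\Theta\sigma$, with eigenvalues $p_a$ and $p_b'$. Choose a unitary $U$ of this support with $\tr[U(\sigma-\Theta\sigma)]=2\delta$. Then
\begin{align*}
4\delta^2&=\Big|\sum_{a,b}\bra{v_b}U\ket{u_a}\,(p_a-p_b')\,\langle u_a|v_b\rangle\Big|^2\\
&\le\sum_{a,b}|\bra{v_b}U\ket{u_a}|^2\Big(p_a+p_b'+\frac1L\Big)\cdot\sum_{a,b}\frac{(p_a-p_b')^2\,|\langle u_a|v_b\rangle|^2}{p_a+p_b'+1/L}\\
&\le\Big(2+\frac{m_0}L\Big)\frac{\mathrm e^2}4\norm{f(\sigma)-f(\Theta\sigma)}_2^2 .
\end{align*}
As $\mathrm e^2/4\le2$, this proves (b).

\paragraph{The variance of one entry.} Put $u=s/k\le1/(2\sqrt k)$ and $\Xi_{ab}=\bra a_0\,\Xi_s\ket b_0$. Then
\[
\Xi_{ab}=\sum_{a=i_0,i_1,\dots,i_k=b}\Lambda_{i_0i_1}\otimes\dots\otimes\Lambda_{i_{k-1}i_k},\qquad\Lambda_{ij}=\delta_{ij}\id-u\ket j\bra i ,
\]
and a direct calculation gives
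\[
\tr\big(\sigma\Lambda_{ij}^\dagger\Lambda_{i'j'}\big)=\delta_{ij}\delta_{i'j'}(1-up_i-up_{i'})+u^2\delta_{ii'}\delta_{jj'}\,p_i .
\]
Two paths that start at the same index therefore contribute only if they coincide. Hence
\[
\langle\Xi_{ab}^\dagger\Xi_{ab}\rangle=(\mathsf M^k)_{ab},\qquad\mathsf M=\mathsf M_0+u^2p\mathbf 1^\intercal,\qquad\mathsf M_0=\operatorname{diag}(1-2up_i).
\]
The entries of $\mathsf M$ are nonnegative and its column sums are at most $1+u^2$, with $(1+u^2)^k\le\mathrm e$. Also $|\langle\Xi_{ab}\rangle|^2=\delta_{ab}(1-up_a)^{2k}\ge(\mathsf M_0^k)_{ab}$. From $\mathsf M^k-\mathsf M_0^k=\sum_{j<k}\mathsf M_0^j(u^2p\mathbf 1^\intercal)\mathsf M^{k-1-j}$ we obtain
\[
\langle\Xi_{ab}^{\circ\dagger}\Xi_{ab}^\circ\rangle\le\mathrm e\,u^2p_a\sum_{j<k}(1-2up_a)^j\le\frac{\mathrm e}k\min(s^2p_a,s)\le\frac{\mathrm e}k\,s^{3/2}\sqrt{p_a}.
\]
With $F_{ab}=\bra a_0F\ket b_0$, Minkowski's integral inequality now gives
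\[
\langle F_{ab}^{\circ\dagger}F_{ab}^\circ\rangle\le\frac{\mathrm e\sqrt{p_a}}k\Big(\int_0^Ls^{-3/4}\,\mathrm ds\Big)^2=\frac{16\mathrm e}k\sqrt{Lp_a}=:\beta_a .
\]
For the opposite operator order the transfer matrix is $\mathsf M^\intercal$, so $\langle F_{ab}^\circ F_{ab}^{\circ\dagger}\rangle\le\beta_b$.

\paragraph{The covariance matrix.} Let $\Gamma$ be the Gram matrix of the $m^2$ operators $F_{ab}^\circ$ for the form $\langle Y^\dagger Y'\rangle$. The operator $F$ commutes with $U^{\otimes(k+1)}$ for every unitary $U$. For diagonal $U$, conjugation by $U^{\otimes k}$ therefore multiplies $F_{ab}$ by $\overline{U_{aa}}U_{bb}$, and it fixes $\sigma^{\otimes k}$. It follows that $\Gamma$ is diagonal apart from one block indexed by the pairs $(a,a)$. That block is positive semidefinite, so its $2$-norm is at most its trace. Thus
\[
\norm\Gamma_2^2\le\sum_{a\ne b}\beta_a^2+\Big(\sum_a\beta_a\Big)^2\le2m\sum_a\beta_a^2=\frac{2(16\mathrm e)^2mL}{k^2}\le\nu^2 .
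\]
The Gram matrix $\Gamma'$ of the adjoints obeys the same bound.

Since the $E_x$ are orthonormal, the Gram matrix $\Gamma_1$ of the operators $\tr_0[(E_x\otimes\id)F]^\circ$ is a compression of $\Gamma$ by an isometry. Likewise the Gram matrix $\Gamma_1'$ of their adjoints is a compression of $\Gamma'$. The matrix $\Sigma_{xy}=\langle H_x^\circ H_y^\circ\rangle$ satisfies $0\preceq\Sigma\preceq\frac12(\Gamma_1+\Gamma_1')$, so $\norm\Sigma_2\le\nu$. Finally,
\[
\hat\mu-\mu=\sum_xh_xH_x^\circ\otimes\id+\sum_xh_x\,\id\otimes H_x^\circ+\sum_xH_x^\circ\otimes H_x^\circ ,
\]
and the three terms are uncorrelated. Hence $\Var[\hat\mu]=2h^\intercal\Sigma h+\sum_{x,y}\Sigma_{xy}^2\le2\nu\mu+\nu^2$, which is (c).\qed

\section{Wishart Moments, Brauer Diagrams and Jucys--Murphy Elements}
\label{app:moments}

We work in Setting~\ref{set:III} and write $\varpi=\varpi_{r,t}$. Permutations act on the registers $\C^q$ by permuting them.

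\subsection{Jucys--Murphy elements}
For a set $S$ of registers and $i\notin S$ put
\[
g_S=\sum_{\pi\in\mathrm{Sym}(S)}r^{\cyc\pi}\,\pi,\qquad J_{i,S}=\sum_{j\in S}(i\,j).
\]
Both commute with $\mathrm{Sym}(S)$. A permutation of $S\cup\{i\}$ arises uniquely from one of $S$, either by fixing $i$ or by inserting $i$ into a cycle. This gives Jucys's identity~\cite{Jucys}
\begin{equation}\label{eq:jucys}
g_{S\cup\{i\}}=(r+J_{i,S})\,g_S .
\end{equation}
For $S\subseteq A$ let $g_{A/S}$ be the product of the factors $r+J$ obtained by adding the elements of $A\setminus S$ one at a time, so that $g_A=g_{A/S}\,g_S$. Let $\pi|_S$ be the permutation obtained by deleting $A\setminus S$ from the cycles of $\pi\in\mathrm{Sym}(A)$. The same insertion argument gives
\begin{equation}\label{eq:insert}
\sum_{\pi:\ \pi|_S=\tau}r^{\cyc\pi-\cyc\tau}\,\pi=g_{A/S}\,\tau\qquad(\tau\in\mathrm{Sym}(S)).
\end{equation}
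In particular $g_{A/S}$ does not depend on the order of insertion.

\subsection{The moment formula}
Let $A,B$ be the two groups of registers. For a partial matching $M$ between them, let $K=|M|$ and let $S\subseteq A$ be its set of endpoints in $A$. Let $\Omega_M\succeq0$ act as $\Omega$ on each matched pair and as the identity elsewhere, and put
\[
a=a_{A,B,M}=g_{A/S}\,g_B .
\]
For a family of operators $x=(x_{A,B,M})$ define
\[
\br x=z^{qr}\bigoplus_{|A|,|B|\ge0}\frac{\theta^{|A|+|B|}}{|A|!\,|B|!}\sum_Mt^{K}\,x_{A,B,M}\,\Omega_M .
\]

\begin{lemma}[Moment formula]\label{lem:moments}
We have $\varpi=\br a$. The terms with a given $K$ sum to $P_t(K)\varpi^{[K]}$, where $\varpi^{[K]}$ is a state independent of $t$, and $P_t$ is a probability distribution with
\begin{equation}\label{eq:K}
\E K=\bar K,\qquad\E K(K-1)=\bar K^2\Big(1+\frac1{qr}\Big),\qquad t\,\partial_tP_t(K)=(K-\bar K)P_t(K).
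\end{equation}
\end{lemma}
\begin{proof}
Absorb the factor $\mathrm e^{-\tr X-\tr X'}$ into the Gaussian density. This replaces $v_\pm$ by $\theta_\pm$ and produces the constant $[(1-\theta_+)(1-\theta_-)]^{qr}=z^{qr}$. Corresponding entries of $W$ and $W'$ now have variance $\theta$ and covariance $\theta\sqrt t$.

Regard $W$ and $\overline{W'}$ as vectors in $\C^q\otimes\C^r$, which purify $X$ and $X'$. By Wick's theorem,
\[
\E\Big[\ket W\bra W^{\otimes A}\otimes\ket{\overline{W'}}\bra{\overline{W'}}^{\otimes B}\Big]
\]
is the sum of the Brauer diagrams whose through-strands stay within $A$ or within $B$, and whose cups and caps join $A$ to $B$. A diagram with $K$ caps has weight $\theta^{|A|+|B|}t^K$. These diagrams form one orbit under left and right multiplication by $\mathrm{Sym}(A)\times\mathrm{Sym}(B)$. Their sum is therefore a positive multiple of $\Omega_M$ compressed to the symmetric subspaces, and it stays positive when the factors $\C^r$ are traced out.

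Each diagram with cap pattern $M$ equals $(\pi\otimes\pi')\Omega_M$ for exactly $K!$ pairs $(\pi,\pi')$. Let $S'$ be the set of endpoints of $M$ in $B$, identified with $S$ through $M$, and put $\tau=\pi|_S$ and $\tau'=\pi'|_{S'}$. Tracing out the factors $\C^r$ contributes
\[
r^{\cyc\pi-\cyc\tau}\;r^{\cyc\pi'-\cyc\tau'}\;r^{\cyc(\tau'\tau^{-1})} .
\]
By \eqref{eq:insert} and $(\tau\otimes\tau')\Omega_M=(\id\otimes\tau'\tau^{-1})\Omega_M$, the diagrams with cap pattern $M$ sum to
\[
\frac1{K!}\,g_{A/S}\,g_{B/S'}\sum_{\tau,\tau'}r^{\cyc(\tau'\tau^{-1})}(\id\otimes\tau'\tau^{-1})\,\Omega_M=g_{A/S}\,g_{B/S'}\,g_{S'}\,\Omega_M=a\,\Omega_M .
\]
This proves $\varpi=\br a$. It also shows that $P_t(K)=z^{qr}c_Kt^K$ with $c_K$ independent of $t$. Normalization gives $\sum_Kc_Kt^K=((1-\theta)^2-t\theta^2)^{-qr}$, and \eqref{eq:K} follows by differentiation. The series has radius of convergence greater than $1$, so $\varpi$ is smooth in trace norm.
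\end{proof}

For an edge $e\in M$, let $b_e$ be the operator $a$ of the configuration in which $e$ and its two registers are deleted. For distinct edges $e,f$, define $b_{ef}$ by deleting both. A matching with a marked edge is the same as a pair of registers together with a matching of the remaining ones. With $\lambda=t\theta^2q$, the definition of $*$ therefore gives
\begin{equation}\label{eq:one}
\br{\textstyle\sum_eb_e}=\lambda\,\Phi*\varpi,\qquad\br{(K-1)\textstyle\sum_eb_e}=\lambda\,\Phi*\br{Ka}.
\end{equation}

\subsection{Truncation}
Put $\ell=\lceil16\sqrt n\rceil+2\le r/2$. Let $\Pi_S$ be the central projector of $\C[\mathrm{Sym}(S)]$ onto the Young diagrams with at most $\ell$ rows and at most $\ell$ columns, and let $\Pi=\Pi_A\Pi_B$. We use two standard facts~\cite{OV}. Restricting an irreducible representation from $\mathrm{Sym}(S\cup\{i\})$ to $\mathrm{Sym}(S)$ removes one box from its diagram, and $J_{i,S}$ acts on each component as the content of the removed box.

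It follows that $\Pi_A\preceq\Pi_S$ for $S\subseteq A$, and that on the range of $\Pi_A$
\begin{equation}\label{eq:content}
\norm{J_{i,S}}_\infty\le\ell,\qquad\frac r2\preceq r+J_{i,S}\preceq\frac{3r}2\qquad(S\cup\{i\}\subseteq A).
\end{equation}
On the range of $\Pi$, every $g_S$ is thus positive definite, and so is $a=g_Ag_S^{-1}g_B$.

\begin{lemma}[Tail bound]\label{lem:tail}
Let $\eta=4\mathrm e^{-16\sqrt n}$. Each of the states $\varpi$, $\Phi*\varpi$ and $\Phi*\Phi*\varpi$ gives weight at most $\eta$ to $\id-\Pi$.
\end{lemma}
\begin{proof}
Let $j=\ell-2$. Two more registers add at most two rows and two columns. It therefore suffices to bound the probability, under $\varpi$, that one of the two diagrams has at least $j$ rows or at least $j$ columns.

The diagram of $m$ copies of a state with spectrum $p$ is distributed as the Robinson--Schensted shape of a word with $m$ independent letters drawn from $p$; see~\cite{OW}. The first row is the length of a longest weakly increasing subsequence, and the first column that of a longest strictly decreasing one. By a union bound, each reaches $j$ with probability at most $\binom mj\mathsf h_j(p)$, where $\mathsf h_j$ is the complete symmetric polynomial. For $\Poi(X)$ this bound averages to $\mathsf h_j(X)/j!$.

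The entries of $W$ have variance $v\le2\theta$, so $\E X^{\otimes j}=v^jg_{\{1,\dots,j\}}$. Taking the trace over the symmetric subspace gives
\[
\E\mathsf h_j(X)=v^j\binom{q+j-1}j\,r(r+1)\cdots(r+j-1)\le\frac{(8n)^j}{j!}.
\]
The same holds for $X'$. The total probability is at most $4(8\mathrm e^2n/j^2)^j\le4\mathrm e^{-j}\le\eta$.
\end{proof}

Since $n\ge\sqrt q$ and $q$ is large, $\eta$ is smaller than any fixed negative power of $q$ that we need. Also $\bar K\le n\le qr$, so $\E K^2\le Cq^4$.

\section{Proof of Proposition~\ref{prop:exchange}}
\label{app:exchange}

By \eqref{eq:K}, $\Var K=\bar K+\bar K^2/(qr)\le2\bar K$. Cauchy--Schwarz gives
\[
|\tr(Y\,t\,\partial_t\varpi)|=\Big|\sum_KP_t(K)(K-\bar K)\tr\big(Y\varpi^{[K]}\big)\Big|\le\sqrt{2\bar K}\,\norm Y_\varpi ,
\]
which is (i). For (ii) put $\gamma=\lambda/\bar K=z/r$ and
\[
w=\gamma^{-1}\sum_{e\in M}(b_e-\gamma a).
\]
By \eqref{eq:K} and \eqref{eq:one}, $\br w=\bar K\,\Phi*\varpi-\br{Ka}$ is minus the operator in (ii).

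\paragraph{Step 1: reduction to a second moment.}
Lemma~\ref{lem:tail} and Cauchy--Schwarz over $K$ give
\[
\norm{(\id-\Pi)\br w}_1\le\bar K\eta+\sqrt{\eta\,\E K^2}\le q^{-5}.
\]
To bound $\tr(Y\br{\Pi w})$ we may assume that $Y$ is block diagonal in $(|A|,|B|)$ and commutes with $\mathrm{Sym}(A)\times\mathrm{Sym}(B)$. Indeed, pinching and averaging leave this trace unchanged and do not increase $\norm Y_\varpi$. The form $(x,y)\mapsto\tr\br{x^\dagger y}$ is positive semidefinite because $\Omega_M\succeq0$. Applying Cauchy--Schwarz to $x=\Pi a^{1/2}Y$ and $y=\Pi a^{-1/2}w$ gives
\[
|\tr(Y\br{\Pi w})|^2\le\tr(Y^2\Pi\varpi)\cdot\tr\br{\Pi\,wa^{-1}w}.
\]
It remains to prove
\begin{equation}\label{eq:goal}
\tr\br{\Pi\,wa^{-1}w}=\gamma^{-2}\tr\br{\textstyle\sum_{e,f}\Pi(b_e-\gamma a)a^{-1}(b_f-\gamma a)}\le\frac{Cn\bar K}{r^2}.
\end{equation}
Operator identities in Steps 2 and 3 are on the range of $\Pi$.

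\paragraph{Step 2: the terms $e=f$.}
Let $e=(i,i')$. By \eqref{eq:jucys} and the centrality of $g_A$,
\[
a^{-1}b_e=(r+J_{i,S\setminus i})\,(r+J_{i,A\setminus i})^{-1}\,(r+J_{i',B\setminus i'})^{-1}.
\]
By \eqref{eq:content} this is within $C\ell/r^2$ of $1/r$ in operator norm. So is $\gamma$, because $|z-1|\le3\theta\le3\ell/r$. The Hermitian operator $a^{-1/2}b_ea^{-1/2}-\gamma$ is similar to $a^{-1}b_e-\gamma$, so its norm is at most $C\ell/r^2$ as well. Hence
\[
\gamma^{-2}(b_e-\gamma a)a^{-1}(b_e-\gamma a)\preceq\frac{Cn}{r^2}\,a .
\]
These terms contribute at most $(Cn/r^2)\tr\br{\Pi Ka}\le Cn\bar K/r^2$ to \eqref{eq:goal}.

\paragraph{Step 3: an identity for $e\ne f$.}
Let $e=(i,i')$ and $f=(j,j')$. Let $A_0,S_0,B_0$ be the sets $A,S,B$ with these registers removed, and put
\[
P=r+J_{i,A_0},\qquad Q=r+J_{i,S_0},\qquad P'=r+J_{i',B_0},\qquad s=(i\,j),\qquad s'=(i'\,j').
\]
The operator $b=b_{ef}=g_{A_0}g_{S_0}^{-1}g_{B_0}$ commutes with $P,P',s,s'$. From \eqref{eq:jucys},
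\[
b_ea^{-1}=(P+s)^{-1}(Q+s)(P'+s')^{-1},\qquad b_f=Q^{-1}PP'\,b .
\]
Put $V=b^{-1/2}Q^{-1}P\,b^{1/2}$. The operator $Q^{-1}Pb=g_{A\setminus j}\,g_{S\setminus j}^{-1}\,g_{B_0}$ is Hermitian, so $V$ is Hermitian. It is similar to $Q^{-1}P$, so $\norm V_\infty\le3$ by \eqref{eq:content}. Multiplying the two expressions above gives $b_ea^{-1}b_f=b^{1/2}Tb^{1/2}$, with
\[
T=\big[\id+(P+s)^{-1}s(V-\id)\big]\big[\id-(P'+s')^{-1}s'\big].
\]
Each of $P,P+s,P',P'+s'$ obeys \eqref{eq:content}. The resolvent identity therefore gives
\begin{equation}\label{eq:T}
\norm{T-\id-T_1}_\infty\le\frac C{r^2},\qquad T_1=P^{-1}s(V-\id)-P'^{-1}s' .
\end{equation}

\paragraph{Step 4: the first-order term nearly vanishes.}
The norm of $T_1$ is of order $1/r$, which is too large for \eqref{eq:goal}. Its expectation gains a further factor $1/q$, as follows.

Let $\Pi_0=\Pi_{A_0}\Pi_{B_0}\succeq\Pi$ and define
\[
\varrho=(\Pi_0b)^{1/2}\,\Omega_M\,(\Pi_0b)^{1/2}\succeq0 .
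\]
Then $\tr(\Pi\,b_ea^{-1}b_f\,\Omega_M)=\tr(\varrho\,\Pi T)$. Moreover $\varrho$ is the tensor product of $\Omega$ on the registers $j,j'$ with a positive operator on the others.

The formulas for $P^{-1}$, $P'^{-1}$ and $V$ make sense, with the same norm bounds, on the range of $\Pi_{A\setminus j}\Pi_{B\setminus j'}\succeq\Pi$. Extend them by zero outside that range. The extended operators act trivially on $j$ and $j'$. The resulting $T_1$ commutes with $\Pi$ and satisfies $\norm{T_1}_\infty\le10/r\le1$.

Tracing out one half of $\Omega$ leaves the identity, and so does tracing out one register of a swap. For any $U,U'$ acting trivially on $j,j'$ we therefore have
\[
\tr(\varrho\,UsU')=\tr(\varrho\,Us'U')=\frac1q\tr(\varrho\,UU').
\]
Hence $|\tr(\varrho T_1)|\le10\tr\varrho/(qr)$. Since $T_1$ commutes with $\Pi$, we also have $|\tr[\varrho(\id-\Pi)T_1]|\le\tr[\varrho(\id-\Pi)]$. With \eqref{eq:T} and $r\le q$, these bounds give
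\[
|\tr(\varrho\,\Pi T)|\le\Big(1+\frac C{r^2}\Big)\tr\varrho+\tr[\varrho(\id-\Pi)] .
\]

Now $\tr\varrho=\tr(\Pi_0b\,\Omega_M)$ and $\tr[\varrho(\id-\Pi)]=\tr[(\id-\Pi)\Pi_0b\,\Omega_M]$. Marking two edges as in \eqref{eq:one} gives
\[
\br{\textstyle\sum_{e\ne f}\Pi_0b_{ef}}=\lambda^2\,\Phi*\Phi*(\Pi\varpi)\preceq\lambda^2\,\Phi*\Phi*\varpi .
\]
Summing over configurations, and using Lemma~\ref{lem:tail} and $\lambda/\gamma=\bar K$, we conclude that
\begin{equation}\label{eq:off}
\gamma^{-2}\tr\br{\textstyle\sum_{e\ne f}\Pi\,b_ea^{-1}b_f}\le\bar K^2\Big(1+\frac C{r^2}+\eta\Big).
\end{equation}

\paragraph{Step 5: cancellation.}
For $e\ne f$ the summand in \eqref{eq:goal} is $\Pi(b_ea^{-1}b_f-\gamma b_e-\gamma b_f+\gamma^2a)$. By \eqref{eq:one}, Lemma~\ref{lem:tail} and Cauchy--Schwarz over $K$,
\[
\gamma^{-1}\tr\br{\textstyle\sum_{e\ne f}\Pi\,b_e}=\bar K\tr\big[\Pi\,(\Phi*\br{Ka})\big]\ge\bar K^2-\bar K\sqrt{\eta\,\E K^2}.
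\]
By \eqref{eq:K} and the positivity of each $\varpi^{[K]}$,
\[
\tr\br{\textstyle\sum_{e\ne f}\Pi\,a}\le\E K(K-1)=\bar K^2\Big(1+\frac1{qr}\Big).
\]
When these bounds are combined with \eqref{eq:off}, the leading terms $\bar K^2-2\bar K^2+\bar K^2$ cancel. The terms $e\ne f$ thus contribute at most
\[
\frac{C\bar K^2}{r^2}+\bar K^2\eta+2\bar K\sqrt{\eta\,\E K^2}\le\frac{Cn\bar K}{r^2}.
\]
Together with Step 2 this proves \eqref{eq:goal}, and hence (ii).\qed

\section{Proof of Proposition~\ref{prop:lowrank}}
\label{app:lowrank}

For bounded $d$ the claim is $\Omega(1/\eps^2)$. It follows from the pure states $\ket0$ and $\cos\varphi\ket0+\mathrm i\sin\varphi\ket1$ with $\sin2\varphi=\eps$, whose overlap is $1-O(\eps^2)$. So let $d$ be large, and put
\[
r=\max(1,\lfloor c_0R/2\rfloor),\qquad n=\frac{\sqrt{dr}}{500\,\eps^2},\qquad a=\frac n{dr},\qquad b=16\eps^2a .
\]
Let $W=x+\mathrm iy$ and $X=WW^\dagger$, where $x,y$ are real $d\times r$ matrices with independent centred Gaussian entries. Their variances are $(a+b,0)$ in the symmetric ensemble and $(a,b)$ in the asymmetric one. In both cases $\rank X\le R$.

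By Fact~\ref{fact:gauss}, with probability at least $0.99$ we have $n/2\le\tr X\le4n$ in either ensemble. In the asymmetric ensemble, \eqref{eq:congr} gives on the same event
\[
\norm{X-X_{\mathrm{sym}}}_1=\norm{yx^\intercal-xy^\intercal}_1\ge dr\sqrt{ab}=4\eps n ,
\]
so $X/\tr X$ is $\eps$-asymmetric.

The state $\Poi(X)$ is obtained from the $dr$-mode coherent state with amplitudes $W$ by measuring the total particle number and tracing out the column index of every particle. It therefore suffices to compare the two averaged coherent states. Each is the $dr$-th tensor power of a centred one-mode Gaussian state. With $A=4a$, $B=4b$ and vacuum covariance $\id$, their covariance matrices are
\[
V_1=\operatorname{diag}(1+A+B,\ 1),\qquad V_2=\operatorname{diag}(1+A,\ 1+B).
\]
The squared fidelity of two centred one-mode Gaussian states is~\cite{Scutaru}
\[
\mathsf F=\frac2{\sqrt{\Delta+\delta}-\sqrt\delta},\qquad\Delta=\det(V_1+V_2),\qquad\delta=(\det V_1-1)(\det V_2-1).
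\]
Here $\Delta=4+4A+4B+2AB+B^2$ and $\delta=(A+B)(A+B+AB)$. The inequality $\sqrt{1+u}\ge1+u/2-u^2/8$ at $u=AB/(A+B)$ gives $4\sqrt\delta\ge4A+4B+2AB-AB^2/2$. Since $\sqrt\delta\ge A$,
\[
\Delta+\delta\le(2+\sqrt\delta)^2+B^2(1+A/2)\le\big(2+\sqrt\delta+B^2/4\big)^2 .
\]
Thus $\mathsf F\ge1-B^2/8=1-2b^2$. By the Fuchs--van de Graaf inequality, the two tensor powers differ in trace norm by at most $2\sqrt{2dr}\,b\le48/500<1/10$. Lemma~\ref{lem:reduction} with $N_0=n/2$ completes the proof.\qed

\end{document}
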